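# Decompositions of Semidefinite Matrices into Prescribed Blocks: When Sign Changes Give an Exact Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a real symmetric $n\times n$ matrix is a sum of positive semidefinite matrices supported on prescribed principal blocks. For 2×2 blocks this is known to happen exactly when the matrix is positive semidefinite under every choice of signs of its off-diagonal entries. We determine all families of blocks, of arbitrary sizes, for which the corresponding test is exact; the test applies to principal submatrices and uses sign changes that are consistent on each block. These families are those obtained from thickened graphs by two gluing operations. They can be recognized in polynomial time from the list of blocks, after which decomposability is decided with $O(n^4)$ arithmetic operations. For every other family, including that of all $k\times k$ blocks with $3\le k<n$, the cone of decomposable matrices has a non-exposed face. Hence no finite system of linear matrix inequalities in the entries of the matrix alone describes it.

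**Keywords:** *Matrix Decomposition, Factor Width, Scaled Diagonal Dominance, Spectrahedra, Exposed Faces.*

## 1 Introduction

We are concerned with writing a real symmetric matrix $Q$, indexed by a set $N$ of size $n$, as

$$Q=\sum_{F\in\Delta}\Pi^F,\qquad \Pi^F\succeq0,\qquad \Pi^F\text{ zero outside }F\times F, \tag{1}$$

where $\Delta$ is a given family of subsets of $N$. Frangioni, Gentile and Hungerford [7] use such decompositions to apply the Perspective Reformulation, block by block, to nonseparable quadratic programs. Their main result [7, Theorem 5.1] concerns the family of all pairs. Let $Q$ be positive semidefinite (PSD), with diagonal part $D\succ0$ and off-diagonal part $V$. Then (1) is solvable if and only if

$$D\pm|V|\succeq0,\qquad\text{equivalently}\qquad \rho\big(D^{-1/2}|V|D^{-1/2}\big)\le1, \tag{2}$$

or equivalently if and only if $Q$ is weakly scaled diagonally dominant. The unknowns $\Pi^F$ have disappeared: one only changes signs in $Q$ and tests semidefiniteness. For larger blocks, [7] resorts to semidefinite programming.

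In this paper we extend the sign criterion (2) to blocks of arbitrary sizes and determine exactly how far the extension goes. Theorem 3.1 shows that four properties of $\Delta$ are equivalent:

- the sign test is exact;
- the decomposable matrices form a spectrahedron;
- all faces of the cone of decomposable matrices are exposed;
- $\Delta$ belongs to an explicit combinatorial class, whose members we call *tame*.

Thus, when sign changes fail to characterize decomposability, so does every other finite system of linear matrix inequalities in $Q$. The main work is to recover the combinatorial structure of $\Delta$ from the exposedness of the faces.

The paper is organized as follows. Section 2 reviews earlier work. Section 3 defines the sign test and states the classification. Section 4 constructs decompositions for tame families, and Section 5 proves the converse. Section 6 gives an algorithm and further consequences; the analysis of the algorithm is in Appendix A.

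We use the following notation. $Q_U$ is the principal submatrix on $U$, and $Q_{U,Z}$ is the submatrix with rows $U$ and columns $Z$. Matrices and vectors indexed by a subset are extended by zeros when needed. The pseudoinverse is denoted by $\dagger$. For $Y=N\setminus Z$, the Schur complement is $Q/Z=Q_Y-Q_{Y,Z}Q_Z^\dagger Q_{Z,Y}$. Recall that $Q\succeq0$ if and only if $Q_Z\succeq0$, the columns of $Q_{Z,Y}$ lie in the range of $Q_Z$, and $Q/Z\succeq0$. A *spectrahedron* is the solution set of finitely many linear matrix inequalities, with no auxiliary variables. A face of a convex cone is *exposed* if it is the zero set, in the cone, of a linear function nonnegative on the cone. The cone is *facially exposed* if all its nonempty faces are exposed.

## 2 Related work on exact decompositions

The characterization of 2×2-decomposable matrices by scaled diagonal dominance goes back to Boman, Chen, Parekh and Toledo [4]; see also [2]. The other classical case is that of the cliques of a chordal graph, where every PSD matrix with the appropriate zeros is decomposable [1]. Drton and Yu [6] studied (1) for general $\Delta$. For the edges of a cycle, they showed that it suffices to test $Q$ and one sign change of it.

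The closest work is that of Shu [14, 15], who studies the dual cone. He introduces the class $\mathcal E_1$ of simplicial complexes for which every extreme ray of that cone has rank at most one on each block, and describes such rays by $\mathbb Z/2$-cocycles. These cocycles are our signings, and membership in $\mathcal E_1$ is equivalent to exactness of our sign test. He also introduces thickened graphs and proves that $\mathcal E_1$ contains them and is closed under cones and 1-sums [14, Theorem 3.6]. It also contains the complexes obtained from a chordal one by identifying two vertices [14, Theorem 3.1]. In the negative direction, he gives topological obstructions, starting from the extreme rays of higher rank that occur for $(n-1)\times(n-1)$ blocks [8].

Our Lemmas 4.2 and 4.3 are primal versions of Shu's results, with loops allowed; we prove them because the algorithm uses the formulas. Our contributions are a gluing operation that generalizes the cone, the proof that the resulting list of constructions is complete, the equivalence with spectrahedrality and facial exposedness, and the algorithm.

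Spectrahedrality of a different family of sets, the elliptopes of graphs, is classified in [10]. Computing the least $k$ for which a matrix has a $k\times k$ decomposition is NP-hard [9].

## 3 Block patterns and sign tests

**Definition 3.1** *A* pattern *on a finite nonempty set $N$ of vertices is a family $\Delta$ of subsets of $N$ that contains all singletons and is closed under taking subsets. Its members are* supports*, and its maximal members are* blocks*. Supports of size two and three are* edges *and* triangles*. The space of symmetric matrices whose off-diagonal entries vanish outside the edges is $\mathcal S(\Delta)$, and the cone of matrices of the form (1) is $\Sigma(\Delta)$.*

A pattern is just a simplicial complex; we reserve the word "face" for cones. Neighbors, paths and connectivity refer to the graph of edges. We write $\Delta[U]$ for the induced pattern, consisting of the supports contained in $U$, and $\Delta-U$ for $\Delta[N\setminus U]$. The cone $\Sigma(\Delta)$ is closed, since the trace of $Q$ bounds all the terms in (1).

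**Definition 3.2** *A* signing *of $\Delta[U]$ assigns signs $\sigma_{ij}=\pm1$ to its edges so that the product on each triangle is $1$. For $Q\in\mathcal S(\Delta)$, let $Q^\sigma$ be obtained from $Q_U$ by multiplying the entries on the edges by these signs. Let $\Omega(\Delta)$ be the set of $Q\in\mathcal S(\Delta)$ such that $Q^\sigma\succeq0$ for every nonempty $U\subseteq N$ and every signing $\sigma$ of $\Delta[U]$.*

**Observation 3.1** *$\Sigma(\Delta)\subseteq\Omega(\Delta)$.*

**Proof:** On each support in $U$, the triangle condition gives $\sigma_{ij}=s_is_j$ for some signs $s_i$. So $\sigma$ acts on the restriction to $U$ of each term of (1) as a diagonal congruence. □

For the pattern of all pairs there are no triangles, and $\Sigma(\Delta)=\Omega(\Delta)$ by (2). We now describe all patterns with this property.

A vertex is *simplicial* if it lies in only one block. A pattern is *chordal* if successive deletions of simplicial vertices reduce it to one vertex. These are the patterns formed by the cliques of a chordal graph.

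A *thickened graph* is built from a finite multigraph with node set $T$, loops allowed. For each arc $e$, with ends $i_e,j_e$, take a chordal pattern $\Delta_e$ on its own vertex set, with two distinct vertices $s_e,t_e$. Identify $s_e$ with $i_e$ and $t_e$ with $j_e$. We require that the edges of all the $\Delta_e$ become pairwise distinct two-element sets. The supports are the singletons and the images of the supports of the $\Delta_e$. A single vertex is a thickened graph with no arcs.

A nonempty proper subset $Z\subset N$ is *pendant* if $F\setminus Z$ is the same set $B$ for all blocks $F$ meeting $Z$. We call $B$ the *base*. Equivalently, the supports meeting $Z$ are exactly the unions of a nonempty support of $\Delta[Z]$ with a subset of $B$. For $n\ge2$, examples are a simplicial vertex, a component of a disconnected pattern, and the complement of a vertex lying in every block. In the last case $\Delta$ is called a *cone*.

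**Definition 3.3** Tame *patterns are defined recursively. A pattern $\Delta$ is tame if one of the following holds:*

- (T1) *$\Delta$ is a thickened graph;*
- (T2) *$\Delta$ has a pendant set $Z$ such that $\Delta[Z]$ and $\Delta-Z$ are tame;*
- (T3) *$N=N_1\cup N_2$ with $N_1\cap N_2=\{v\}$ and $|N_1|,|N_2|\ge2$, every support lies in $N_1$ or in $N_2$, and $\Delta[N_1]$, $\Delta[N_2]$ are tame.*

Rule (T3) is the 1-sum. Rule (T2) gives more than cones do. Consider the blocks

$$\{0,i,j\}\quad(1\le i<j\le4),\qquad \{1,2,5\}.$$

Deleting the simplicial vertex $5$ leaves a cone over a graph, so this pattern is tame. It is neither a cone nor a 1-sum. All its edges are linked through triangles, so if it were a thickened graph they would all come from one $\Delta_e$. But the pattern is not chordal, even after splitting one vertex in two: three of $1,\dots,4$ remain pairwise adjacent without forming a support.

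**Theorem 3.1** *For every pattern $\Delta$, the following are equivalent:*

1. *$\Sigma(\Delta)=\Omega(\Delta)$;*
2. *$\Sigma(\Delta)$ is a spectrahedron;*
3. *$\Sigma(\Delta)$ is facially exposed;*
4. *$\Delta$ is tame.*

Condition 1 implies condition 2 because there are finitely many signings. Condition 2 implies condition 3 because every face of a spectrahedron is exposed [12]. Sections 4 and 5 close the cycle.

## 4 Exact decompositions for tame patterns

In this section we treat the three rules in turn, beginning with (T2).

**Lemma 4.1** *Let $Z$ be pendant, $Y=N\setminus Z$, and let $Q\in\mathcal S(\Delta)$ be PSD. Then $Q/Z\in\mathcal S(\Delta[Y])$, and:*

- (a) *$Q\in\Sigma(\Delta)$ if and only if $Q_Z\in\Sigma(\Delta[Z])$ and $Q/Z\in\Sigma(\Delta[Y])$;*
- (b) *if $Q\in\Omega(\Delta)$, then $Q_Z\in\Omega(\Delta[Z])$ and $Q/Z\in\Omega(\Delta[Y])$.*

**Proof:** Let $B$ be the base. The columns of $Q_{Z,Y}$ outside $B$ vanish. Hence $Q_Y-Q/Z$ is supported on $B\in\Delta$, which proves the first assertion.

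(a) Let $Q\in\Sigma(\Delta)$. Restricting its terms to $Z$ decomposes $Q_Z$. Grouping them gives $Q=Q'+Q''$, where $Q'\in\Sigma(\Delta[Y])$ and $Q''\succeq0$ is supported on $B\cup Z$. Then $Q/Z=Q'+Q''/Z$, and the last matrix is PSD and supported on $B$. Conversely,

$$Q=Q/Z+H^TQ_ZH,\qquad H=\begin{bmatrix}Q_Z^\dagger Q_{Z,Y}& I\end{bmatrix}.$$

If $\Pi\succeq0$ is supported on $F\in\Delta[Z]$, then $H^T\Pi H\succeq0$ is supported on $B\cup F\in\Delta$. So decompositions of $Q_Z$ and $Q/Z$ give one of $Q$.

(b) The claim for $Q_Z$ is immediate. Let $\sigma$ be a signing of $\Delta[U]$ with $U\subseteq Y$. Replacing $\sigma_{ij}$ by $s_is_j\sigma_{ij}$ changes a signed matrix by a congruence, so we may assume that $\sigma=1$ on the edges inside $B\cap U$. Extend $\sigma$ by $1$ to the edges meeting $Z$. Every triangle meeting $Z$ lies in $B\cup Z$, so this is a signing $\sigma'$ of $\Delta[U\cup Z]$. Finally, $(Q/Z)^\sigma=Q^{\sigma'}/Z\succeq0$. □

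Applying (a) repeatedly to simplicial vertices gives the result of [1]: if $\Delta$ is chordal, every PSD matrix in $\mathcal S(\Delta)$ belongs to $\Sigma(\Delta)$.

For a splitting as in (T3), let $Q^r(t)$ denote $Q_{N_r}$ with its $(v,v)$ entry replaced by $t$.

**Lemma 4.2** *For such a splitting and $Q\in\Omega(\Delta)$, there is $t$ such that $Q^1(t)\in\Omega(\Delta[N_1])$ and $Q^2(Q_{vv}-t)\in\Omega(\Delta[N_2])$.*

**Proof:** For a signing $\sigma$ of $\Delta[U]$ with $v\in U\subseteq N_r$, write
$$Q^\sigma=\begin{bmatrix}Q_{vv}&b^T\\ b&A\end{bmatrix}.$$
Let $a_r$ be the maximum of $b^TA^\dagger b$ over these $U$ and $\sigma$, the value being $0$ for $U=\{v\}$. Then $Q^r(t)\in\Omega(\Delta[N_r])$ exactly when $t\ge a_r$. Maximizers for $r=1,2$ together form a signing of an induced pattern of $\Delta$. Its Schur complement gives $Q_{vv}\ge a_1+a_2$. Take $t=a_1$. □

Now let $\Delta$ be a thickened graph and $Q\in\mathcal S(\Delta)$. Let $I_e$ be the set of vertices of $\Delta_e$ other than $s_e,t_e$. Let $Q^e\in\mathcal S(\Delta_e)$ copy the entries of $Q$ on the edges of $\Delta_e$ and on the diagonal of $I_e$; its two remaining diagonal entries will be chosen below. Denote by $b_e,b'_e$ its columns $s_e,t_e$ restricted to $I_e$, and put

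$$\alpha_e=b_e^TQ_{I_e}^\dagger b_e,\qquad \beta_e=(b'_e)^TQ_{I_e}^\dagger b'_e,\qquad \gamma_e=Q^e_{s_et_e}-b_e^TQ_{I_e}^\dagger b'_e .$$

Given a sign $\eta_e$ for each arc, let $\sigma(\eta)$ equal $\eta_e$ on the edges of $\Delta_e$ at $t_e$, and $1$ elsewhere. Each triangle comes from one $\Delta_e$ and has zero or two edges at $t_e$, so $\sigma(\eta)$ is a signing of $\Delta$.

**Lemma 4.3** *Let $\Delta$ be a thickened graph and $Q\in\mathcal S(\Delta)$. Fix $\eta$ with $\eta_e\gamma_e\le0$ for all $e$. The following are equivalent:*

- (a) *$Q\in\Sigma(\Delta)$;*
- (b) *$Q\in\Omega(\Delta)$;*
- (c) *$Q^{\sigma(\eta)}\succeq0$, and $b_e,b'_e$ lie in the range of $Q_{I_e}$ for every $e$.*

**Proof:** Observation 3.1 gives (a) ⟹ (b). For (b) ⟹ (c) only the range condition needs checking. If $e$ is not a loop, it follows from $Q\succeq0$. If $e$ is a loop, the two choices of its sign put both $b_e+b'_e$ and $b_e-b'_e$ in the range.

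(c) ⟹ (a): The Schur complement $M=Q^{\sigma(\eta)}/\bigcup_eI_e$ has quadratic form

$$\sum_{i\in T}\delta_ix_i^2-2\sum_e|\gamma_e|x_{i_e}x_{j_e},\qquad \delta_i=Q_{ii}-\sum_{e:\,i_e=i}\alpha_e-\sum_{e:\,j_e=i}\beta_e .$$

It is PSD and has nonpositive off-diagonal entries. As in [7], the Perron–Frobenius Theorem, applied to each irreducible component, gives $x>0$ with $Mx\ge0$. Set

$$Q^e_{s_es_e}=\alpha_e+|\gamma_e|\frac{x_{j_e}}{x_{i_e}},\qquad Q^e_{t_et_e}=\beta_e+|\gamma_e|\frac{x_{i_e}}{x_{j_e}}. \tag{3}$$

The 2×2 matrix $Q^e/I_e$ has nonnegative diagonal and zero determinant. Hence $Q^e\succeq0$, and $Q^e\in\Sigma(\Delta_e)$ by chordality. After the identifications, $Q-\sum_eQ^e$ is diagonal, with entries $(Mx)_i/x_i\ge0$ on $T$ and zero elsewhere. □

When every $\Delta_e$ is a single edge, (c) reads $D-|V|\succeq0$, and (3) is a formula of the kind given in [7, Proposition 5.1].

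Induction on Definition 3.3, using Observation 3.1 and the three lemmas, proves that condition 4 of Theorem 3.1 implies condition 1.

## 5 Patterns with facially exposed cones

In this section we show that facial exposedness forces tameness. We first derive a maximum principle for locally Euclidean configurations. We then show that it forces a pendant set in patterns that are locally connected, and finally reduce the general case to this one.

The *link* of a vertex $v$ is the graph on its neighbors in which $i,j$ are adjacent when $\{v,i,j\}$ is a triangle. A pattern is *normal* if it is connected, has at least two vertices, and all its links are connected. A normal pattern has no cut vertex.

Let $\Delta$ be connected with $n\ge2$. Split each vertex $v$ into copies $(v,L)$, one for each component $L$ of its link. A support $F$ with $|F|\ge2$ *lifts* by replacing each $v\in F$ with the copy for which $F\setminus\{v\}\subseteq L$. Lifting respects inclusion, and the lifts generate a pattern whose connected components we call the *pieces* of $\Delta$. The link of $(v,L)$ is isomorphic to $L$, so each piece is normal. We write $\pi(v,L)=v$. Every support of $\Delta$ of size at least two is the image of exactly one support of exactly one piece.

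### 5.1 A maximum principle

A *realization* of a pattern is a family of maps $p_F:F\to\mathbb R^m$, one for each support, such that the length $d_{ij}=\|p_F(i)-p_F(j)\|$ of an edge does not depend on the support $F$ containing it. An *affine dependency* of $p_F$ is a vector $u\in\mathbb R^F$ with $\sum u_i=0$ and $\sum u_ip_F(i)=0$. We use the following property of a pattern $\Delta$; it is inherited by induced patterns.

> **(E)** For every realization of every induced pattern $\Delta[U]$ there is a symmetric matrix $X$ such that, for every support $F\subseteq U$, the matrix $X_F$ is PSD and its kernel is the space of affine dependencies of $p_F$.

**Lemma 5.1** *Let $\Sigma(\Delta)$ be facially exposed. Then every $\Sigma(\Delta[U])$ is facially exposed, and $\Delta$ has property (E). If $\Delta$ is connected and $n\ge2$, every piece also has property (E).*

**Proof:** Call a pattern $\Delta'\subseteq\Delta$, on a subset of $N$, a *section* if for every block $F$ of $\Delta$ the maximal sets in $\{F'\in\Delta':F'\subseteq F\}$ are pairwise disjoint. The coordinate projection onto $\mathcal S(\Delta')$ then maps a PSD matrix supported on $F$ to a direct sum of its principal submatrices on supports of $\Delta'$. Therefore
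$$\Sigma(\Delta')=\Sigma(\Delta)\cap\mathcal S(\Delta').$$
Every face of this intersection is the intersection of $\mathcal S(\Delta')$ with a face of $\Sigma(\Delta)$. So $\Sigma(\Delta')$ is facially exposed.

Take a realization of a section $\Delta'$. The set $\Phi_1=\{Q\in\Sigma(\Delta'):\mathbf 1^TQ\mathbf 1=0\}$ is a face. It is generated by the matrices $uu^T$ with $u\in\mathbb R^F$, $F\in\Delta'$, and $\sum u_i=0$. For these vectors,

$$-\sum_{i\ne j}d_{ij}^2u_iu_j=2\Big\|\sum_iu_ip_F(i)\Big\|^2 .$$

So $Q\mapsto-\sum_{i\neq j}d_{ij}^2Q_{ij}$, summed over adjacent pairs, is nonnegative on $\Phi_1$. Its zero set $\Phi_2$ is a face of $\Phi_1$, hence of $\Sigma(\Delta')$. For $u\in\mathbb R^F$, we have $uu^T\in\Phi_2$ exactly when $u$ is an affine dependency. A matrix $X$ exposing $\Phi_2$ is thus as required in (E).

Induced patterns are sections, which proves the first two claims. Let $P$ be a piece and $U$ a set of its vertices. The image of $P[U]$ under $\pi$ is a section: inside a block $F$, its supports of size at least two are the subsets of that size of $\pi(\tilde F\cap U)$, where $\tilde F$ is the lift of $F$. Supports of size at least two correspond bijectively, so a realization of $P[U]$ gives one of its image. Pulling back the resulting $X$ by $\pi$ proves (E) for $P$. □

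The *clusters* of a realization are the connected components of the graph of edges of length zero. A vertex $i$ is *inner* if, for some support $F\ni i$, the point $p_F(i)$ is a convex combination of points $p_F(j)$ different from it.

**Lemma 5.2** *If $\Delta$ has property (E), every realization of $\Delta$ has a cluster without inner vertices.*

**Proof:** Take $X$ from (E), and write each $X_F$ as the Gram matrix of vectors $g_i$, $i\in F$. Their linear dependencies are exactly the affine dependencies of $p_F$. In particular, $g_i=g_j$ if and only if $p_F(i)=p_F(j)$, so $X_{ii}=\|g_i\|^2$ is constant on clusters. If $i$ is inner, $g_i$ is a convex combination of vectors $g_j\ne g_i$. Strict convexity gives $X_{ii}<X_{jj}$ for some $j$. Hence a cluster maximizing $X_{ii}$ has no inner vertex. □

### 5.2 Peripheral blocks and folds

A block $F$ is *peripheral* if $N\setminus F$ is nonempty and connected, and every vertex of $F$ has a neighbor in it. Deleting any subset of a peripheral block leaves a connected pattern. The next lemma adapts a standard proof of Dirac's theorem [5] on simplicial vertices.

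**Lemma 5.3** *Let $\Delta$ be any pattern.*

- (a) *A nonempty connected set that is disjoint from some block is disjoint from a pendant set or from a peripheral block.*
- (b) *If $n\ge2$, every vertex lies outside some pendant set or some peripheral block.*

**Proof:** (a) Enlarge the set to a maximal connected set $A$ disjoint from some block. Let $B$ be the set of neighbors of $A$ outside $A$. For $w\in B$, the set $A\cup\{w\}$ meets every block. So every block disjoint from $A$ contains $B$. Let $Z=N\setminus(A\cup B)$. Blocks meeting $Z$ are disjoint from $A$; hence, if $Z\ne\emptyset$, it is pendant with base $B$. If $Z=\emptyset$, the block disjoint from $A$ equals $B$ and is peripheral.

(b) If $v$ lies in every block, $N\setminus\{v\}$ is pendant. Otherwise apply (a) to $\{v\}$. □

The realization in the next proof is modeled on Menger's pseudo-Euclidean point sets; see [3].

**Lemma 5.4** *If $\Delta$ has property (E), every peripheral block $F$ contains a* free *edge, that is, an edge lying in no other block.*

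**Proof:** Let $Y=N\setminus F$. Choose a minimal set $M\subseteq F$ that lies in no support meeting $Y$. It exists because $F$ is a block, and $|M|\ge2$ because $F$ is peripheral. We must exclude $|M|\ge3$.

Suppose $M=A\cup\{j\}$ with $j\notin A$ and $a=|A|\ge2$. Let $\theta_i$, $i\in A$, be unit vectors forming a regular simplex in $\mathbb R^{a-1}$. Thus $\sum_A\theta_i=0$, and $\theta_i^T\theta_l=-1/(a-1)$ for $i\ne l$. Put $\theta_j=0$.

We realize $\Delta[M\cup Y]$. Each $l\in M$ is always placed at $\theta_l$. A support $E$ meeting $Y$ omits some element of $M$. If $j\notin E$, place $E\cap Y$ at $0$. Otherwise choose $i\in A\setminus E$ and place $E\cap Y$ at

$$-\frac{2\theta_i}{a-1}=\frac2{a-1}\sum_{l\in A\setminus\{i\}}\theta_l-\theta_j . \tag{4}$$

In all cases, edges from $Y$ to $A$ have length $1$, edges from $Y$ to $j$ have length $2/(a-1)$, and edges inside $Y$ have length $0$. So this is a realization.

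Take $X$ from (E). As $Y$ is connected, $X_{yy}$ has a constant value $\xi$ on $Y$. Write $X_M$ as the Gram matrix of vectors $g_l$. They are distinct, and $g_j=\frac1a\sum_Ag_l$. By minimality, each $M\setminus\{l\}$ forms a support with some $y\in Y$. In that support $y$ is an affine combination of the other points, which determines $X_{yy}$ from $X_M$. For $l=j$ this gives $\xi=\|g_j\|^2$. For $l=i\in A$, (4) gives $\xi=\|h_i\|^2$, where

$$h_i=\frac2{a-1}\sum_{l\in A\setminus\{i\}}g_l-g_j=g_j+\frac{2(g_j-g_i)}{a-1}.$$

The vectors $h_i$ differ from $g_j$ and have average $g_j$. By strict convexity they cannot all have the same norm as $g_j$, a contradiction. □

Let $\Delta$ be normal. A *fold* is a pair $(K,C)$, where $K$ is a support and $C=\{vl:l\in L\}$ for some $v\notin K$ and some component $L$ of the link of $v$ in $\Delta-K$. We require the graph of $\Delta-K$ to remain connected after the edges of $C$ are removed.

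This requirement gives $v$ a neighbor outside $K\cup L$. Since the link of $v$ in $\Delta$ is connected, one of its edges leaves $L$, necessarily towards $K$. Thus $K\neq\emptyset$, and

$$\{v,l,k\}\in\Delta\quad\text{for some }l\in L,\ k\in K. \tag{5}$$

If $ab$ is a free edge of a peripheral block $F$, then $(F\setminus\{a,b\},\{ab\})$ is a fold, with $v=a$ and $L=\{b\}$.

A *pole* is either a fold or a pair $(\{s\},\emptyset)$ with $s$ a vertex. Two poles $(K_1,C_1)$ and $(K_2,C_2)$ are *compatible* if:

- $K_1\cap K_2=\emptyset$;
- no edge of $C_1\cup C_2$ lies inside $K_1$ or inside $K_2$;
- no support contains both an edge of $C_1$ and an edge of $C_2$.

We shall use $st$-numberings [11]: if a connected graph has no cut vertex and $st$ is an edge, its vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor.

**Lemma 5.5** *Given two compatible poles of a normal pattern, there is a realization in which every vertex outside $K_1\cup K_2$ is inner and, for each $r$ such that $(K_r,C_r)$ is a fold, $K_r$ lies in a cluster with an inner vertex.*

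**Proof:** Form a graph $\Gamma$ from the graph of $\Delta$ as follows. Delete $C_1\cup C_2$, contract each $K_r$ to a vertex $k_r$, add the edge $k_1k_2$, and join $k_r$ to both ends of every edge of $C_r$. Each deleted edge of $C_r$ is thereby replaced by a path through $k_r$.

For $w\ne k_1,k_2$, the graph $\Gamma-w$ is connected because $\Delta-\{w\}$ is. The graph $\Gamma-k_r$ is connected because $\Delta-K_r$ is connected without $C_r$. An $st$-numbering of $\Gamma$ therefore gives $\theta:N\to[0,1]$, equal to $0$ on $K_1$ and to $1$ on $K_2$, with distinct values in $(0,1)$ elsewhere. Each of these remaining vertices has a lower and a higher neighbor in $\Gamma$.

Write $v_r,L_r$ for the data of a fold. In every support place each vertex $i$ at $\theta(i)\in\mathbb R$, with two exceptions:

- if the support contains an edge of $C_1$, place $v_1$ at $-\theta(v_1)$;
- if it contains an edge of $C_2$, place $v_2$ at $2-\theta(v_2)$.

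The exceptions never occur together. A support containing an edge of $C_r$ lies in $\{v_r\}\cup L_r\cup K_r$, and the reflection preserves distances to $K_r$. So only the edges of $C_r$ change length, and they do so in every support containing them. This is therefore a realization.

By compatibility, edges inside $K_r$ have length zero. For a fold, the vertex $k$ in (5) lies strictly between the other two, so it is inner.

Let $w\notin K_1\cup K_2$. Call an edge $wi$ *downward* if it lies in $C_1$, or if it lies outside $C_1\cup C_2$ and $\theta(i)<\theta(w)$. Call the other edges at $w$ *upward*. Both kinds occur, by the choice of $\theta$. The link of $w$ is connected, so there is a triangle $\{w,i,j\}$ with $wi$ downward and $wj$ upward.

If this triangle has no edge of $C_1\cup C_2$, then $w$ lies strictly between $i$ and $j$. Suppose it has an edge of $C_1$. If $w=v_1$, both its edges at $w$ would be downward. So $w\in L_1$ and $i=v_1$, and the positions satisfy $-\theta(v_1)<\theta(w)<\theta(j)$. The case of $C_2$ is symmetric. Thus $w$ is inner. □

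By Lemmas 5.2 and 5.5, *a normal pattern with property (E) has no two compatible folds.*

### 5.3 The normal case

**Proposition 5.1** *A normal pattern with property (E) has a pendant set.*

**Proof:** Suppose it has none. By Lemma 5.3(b), peripheral blocks exist and no vertex lies in all of them. We shall produce such a vertex.

For each peripheral block $F$ fix a free edge $a_Fb_F$, and put $K_F=F\setminus\{a_F,b_F\}$. The pattern $\Delta-K_F$ is not normal: in it, the link of $a_F$ has the isolated vertex $b_F$ and at least one other vertex.

Among all subsets of all the $K_F$, choose $R$ of minimum size such that $\Delta-R$ is not normal. Then $R\ne\emptyset$. Since $\Delta-R$ is connected and has at least two vertices, it has a vertex $v$ with disconnected link.

*Case 1: $v$ is not a cut vertex of $\Delta-R$.* We claim that every peripheral block $F$ contains $R$. Suppose $R\not\subseteq F$. Choose a component $L$ of the link of $v$ in $\Delta-R$ such that no edge of $C=\{vl:l\in L\}$ lies inside $F$. This is possible because, if $v\in F$, the set $F\setminus(R\cup\{v\})$ meets at most one component. The graph of $\Delta-R$ remains connected without $C$, since $v$ is not a cut vertex and keeps a neighbor.

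The pattern $\Delta-(R\cap K_F)$ is normal by minimality of $|R|$. In it,
$$(R\setminus K_F,\ C)\qquad\text{and}\qquad(K_F\setminus R,\ \{a_Fb_F\})$$
are folds. Every support containing $a_Fb_F$ lies inside $F$, whereas neither the support $R$ nor any edge of $C$ does. So the folds are compatible, which is impossible. This proves the claim.

*Case 2: $\Delta-S$ is disconnected, where $S=R\cup\{v\}$.* First we show that

$$|K_F\cap K_{F'}|\ge|R|\qquad\text{for all peripheral }F,F'. \tag{6}$$

For $F=F'$ this follows from the choice of $R$. If it failed for $F\ne F'$, then $\Delta-(K_F\cap K_{F'})$ would be normal. It would have the folds $(K_F\setminus K_{F'},\{a_Fb_F\})$ and $(K_{F'}\setminus K_F,\{a_{F'}b_{F'}\})$, which are compatible because the two edges are free. This proves (6).

Call two peripheral blocks, possibly equal, *apart* if no component of $\Delta-S$ meets both. If $F,F'$ are apart, then $K_F\cap K_{F'}\subseteq S$. No $K_F$ contains $S$, because $\Delta-S$ is disconnected. Since $|S|=|R|+1$, (6) shows that $K_F\cap S=K_{F'}\cap S$ and that this set has size $|R|$.

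Each block meets at most one component of $\Delta-S$. Suppose $F,F'$ both meet the component $Y$. A block meeting another component is disjoint from $Y$. By Lemma 5.3(a), so is some peripheral block, and that block is apart from both $F$ and $F'$. Hence $K_F\cap S$ is the same nonempty set for all peripheral $F$.

In both cases the peripheral blocks have a common vertex, a contradiction. □

### 5.4 The general case

A vertex $(v,L)$ of a piece is a *terminal* if the link of $v$ in $\Delta$ is disconnected.

**Proposition 5.2** *Let $\Sigma(\Delta)$ be facially exposed. Suppose that $n\ge2$ and that $\Delta$ is connected, with no cut vertex and no pendant set. Then every piece has exactly two terminals and is chordal. Consequently, $\Delta$ is a thickened graph.*

**Proof:** Fix a piece $P$. Call two distinct vertices of $P$ *mates* if their images are equal, or are joined in $\Delta$ by a path using no edge coming from $P$. Being equal or mates is an equivalence relation.

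A vertex with a mate is a terminal, since its image has a second copy or an edge not coming from $P$. Conversely, let $(v,L)$ be a terminal of $P$, and take another copy $(v,L')$. If it lies in $P$, it is a mate. Otherwise choose $i\in L'$; the edge $vi$ does not come from $P$. As $v$ is not a cut vertex, there is a shortest path in $\Delta-\{v\}$ from $i$ to $\pi(P)\setminus\{v\}$. It uses no edge from $P$, so it ends at the image of a mate.

A realization of $P$ extends to $\Delta$ by collapsing to a point each support not coming from $P$. Images of mates then lie in one cluster. Every cluster meets $\pi(P)$, since a shortest path to $\pi(P)$ uses no edge from $P$. Lemma 5.2 for $\Delta$ thus gives:

> (∗) In every realization of $P$, after the clusters of mates are merged, some cluster has no inner vertex.

*Step 1: $P$ has two terminals.* If it had none, all edges at vertices of $\pi(P)$ would come from $P$. Then $\Delta$ would be normal, contrary to Proposition 5.1. So $P$ has at least two terminals.

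If it had three or more, we could choose distinct terminals $s,t$, each with a mate outside $\{s,t\}$: take two from an equivalence class of size at least three, or one from each of two classes. Lemma 5.5, with poles $(\{s\},\emptyset)$ and $(\{t\},\emptyset)$, makes all other vertices inner. This contradicts (∗). Hence $P$ has exactly two terminals $s,t$, and they are mates.

*Step 2: an elimination invariant.* We delete simplicial vertices of $P$, one at a time, until only $t$ remains. Let $A$ be the set deleted so far, with $t\notin A$, and let $P'=P-A$. Initially $A=\emptyset$, and we put $S=\{s\}$. Afterwards $S$ denotes the set of neighbors of $A$ in $P'$. We maintain that $A$ is connected and contains $s$, and that $S$ is a support.

Suppose $P'$ has at least two vertices. Then it is normal. Indeed, a normal pattern has no cut vertex, and a simplicial vertex has pairwise adjacent neighbors in every link containing it; so each deletion keeps the pattern and its links connected. Moreover $S\setminus\{t\}\ne\emptyset$, since $P$ is connected and $t$ is not a cut vertex of $P$. We claim:

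> (∗∗) Let $u\in S\setminus\{t\}$. In every realization of $P'$, after the clusters of $u$ and $t$ are merged, some cluster has no inner vertex.

For $A=\emptyset$ this is (∗). Otherwise, every support of $P$ meeting $A$ lies in $A\cup S$. Place its vertices in $S$ according to $p_S$, and its vertices in $A$ at $p_S(u)$. This extends the realization to $P$, with $A\cup\{u\}$ in one cluster. Since $s\in A$, (∗) implies (∗∗).

*Step 3: finding the next simplicial vertex.* By Lemma 5.1, $P'$ has property (E). No peripheral block of $P'$ avoids $t$. Otherwise Lemma 5.4 would give a fold compatible with $(\{t\},\emptyset)$. Lemma 5.5 would then put every vertex other than $t$ in a cluster with an inner vertex, contrary to (∗∗).

By Lemma 5.3(b), $P'$ therefore has a pendant set avoiding $t$. Choose an inclusion-minimal one, $Z$, with base $B$. Connectivity gives $B\ne\emptyset$.

The set $Z$ meets $S$. Otherwise it would contain no terminal and have no neighbor in $A$. The blocks of $\Delta$ meeting $\pi(Z)$ would be exactly the images of the blocks of $P'$ meeting $Z$, and $\pi(Z)$ would be pendant in $\Delta$. Choose $u\in Z\cap S$.

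Suppose $|Z|\ge2$. A pendant set of $P'[Z]$ is also pendant in $P'$, so $P'[Z]$ has none, by minimality. By Lemmas 5.3(b) and 5.4, $P'[Z]$ has a peripheral block $F$ avoiding $u$, with an edge $ab$ that is free in $P'[Z]$. Put $Y=(Z\setminus F)\cup\{a,b\}$, and let $W$ consist of the other vertices of $P'$. Then $u\in Y$ and $t\in W$.

Realize $P'$ by placing $W$ at $0$ and $Y$ at $1$, except that $a$ is placed at $-1$ in the supports containing $ab$. These supports meet $Y$ only in $\{a,b\}$, so the lengths are consistent.

The set $Y$ is connected without the edge $ab$, so it is a cluster. The pattern $P'-Z$ is connected, because paths enter and leave $Z$ through the support $B$. The vertices of $F\setminus\{a,b\}$ are adjacent to those of $B$, so $W$ is also a cluster. Each $h\in B$ is inner, as the triangle $\{a,h,b\}$ shows. Merging $Y$ and $W$ contradicts (∗∗).

Hence $Z=\{u\}$, and $u$ is simplicial in $P'$. Its unique block contains $S$. So $A\cup\{u\}$ is connected, contains $s$, and its neighbors form a support. The invariant is preserved, and the process shows that $P$ is chordal.

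Finally, take as nodes the vertices of $\Delta$ with disconnected link, and one arc for each piece. This represents $\Delta$ as a thickened graph. □

**End of the proof of Theorem 3.1.** Let $\Sigma(\Delta)$ be facially exposed. We use induction on $n$, the case $n=1$ being (T1). By Lemma 5.1, all proper induced patterns are tame. If $\Delta$ has a pendant set, (T2) applies. Otherwise $\Delta$ is connected. If it has a cut vertex, (T3) applies. In the remaining case, Proposition 5.2 gives (T1). □

## 6 Consequences and conclusions

Although $\Omega(\Delta)$ is defined by exponentially many inequalities, for tame patterns they need not be enumerated.

**Proposition 6.1** *Given the list of blocks of $\Delta$, one can decide in polynomial time whether $\Delta$ is tame and, if so, find a derivation by (T1)–(T3). With this derivation, membership of $Q\in\mathcal S(\Delta)$ in $\Sigma(\Delta)$ is decided with $O(n^4)$ arithmetic operations and comparisons.*

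The proof is in Appendix A. Theorem 3.1 also determines Shu's class.

**Corollary 6.1** *Let $\mathcal P(\Delta)=\{X\in\mathcal S(\Delta):X_F\succeq0\text{ for all }F\in\Delta\}$. Every extreme ray of $\mathcal P(\Delta)$ has rank at most one on each block if and only if $\Delta$ is tame.*

**Proof:** The cone $\mathcal P(\Delta)$ is the dual of $\Sigma(\Delta)$ in $\mathcal S(\Delta)$. Let $\mathcal R$ be the set of its elements of rank at most one on each block. As in [14], these are the matrices with $X_{ii}=x_i^2$ and $X_{ij}=\sigma_{ij}x_ix_j$ on some $\Delta[U]$, and zero elsewhere, where $\sigma$ is a signing. So $\Omega(\Delta)$ is the dual of $\mathcal R$. The trace-one part of $\mathcal R$ is compact, so $\operatorname{conv}\mathcal R$ is closed. Hence $\Sigma(\Delta)=\Omega(\Delta)$ exactly when $\mathcal P(\Delta)=\operatorname{conv}\mathcal R$, that is, when all extreme rays lie in $\mathcal R$. □

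We can now treat the two usual ways of enlarging 2×2 blocks: all $k\times k$ blocks [4, 7], and the block factor-width-two cones of [16].

**Corollary 6.2**

- (a) *For $3\le k<n$, the cone of $n\times n$ matrices having a $k\times k$ decomposition has a non-exposed face.*
- (b) *Partition $N$ into $q\ge3$ nonempty parts, and take as blocks all unions of two parts. If all parts are singletons, or if $q=3$ and some part is a singleton, the sign test is exact. Otherwise $\Sigma(\Delta)$ has a non-exposed face.*

**Proof:** In both patterns, for any distinct vertices $z,h$, some block contains both and another contains $z$ but not $h$. So there is no pendant set. In (a) the pattern is normal, and Lemma 5.1 and Proposition 5.1 give the claim.

In (b), let $q_1$ parts be singletons and $q_2$ be larger. If $q_2=0$, the pattern is a graph and is tame. Let $q_2\ge1$. The vertices of the larger parts have connected links and lie in one piece. The link of a singleton has the other parts as its components, so this piece has $q_1q_2$ terminals. By Proposition 5.2, facial exposedness requires $q_1q_2=2$.

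Conversely, with parts $\{v\},\{w\},B$, the pieces are the edge $vw$ and the chordal pattern with blocks $B\cup\{v\}$, $B\cup\{w\}$. With parts $\{v\},B,B'$, there is one chordal piece, with blocks $\{s\}\cup B$, $B\cup B'$, $B'\cup\{t\}$, forming a loop at $v$. Both patterns are thickened graphs. □

Since closed hyperbolicity cones are facially exposed [13], the cone of a non-tame pattern is not a hyperbolicity cone either.

The tame patterns are thus exactly those for which the unknowns in (1) can be eliminated in favor of finitely many linear matrix inequalities, as (2) does for 2×2 blocks. The negative statements do not concern descriptions with auxiliary variables, of which (1) is one. We have considered only real matrices and exact decompositions. Whether tame patterns with larger blocks give better Perspective Reformulation bounds in practice is a computational question that we have not examined.

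## A Proof of Proposition 6.1

*Recognition.* To find a pendant set containing $z$, start from $Z=\{z\}$. Repeatedly add all vertices that lie in some, but not all, of the blocks meeting $Z$. Each added vertex belongs to every pendant set containing $z$. The final set is pendant unless it equals $N$.

By Theorem 3.1 and Lemma 5.1, induced patterns of tame patterns are tame. We may therefore recurse on any pendant set or, if there is none, on any cut vertex. If neither exists and $n\ge2$, Proposition 5.2 shows that $\Delta$ is tame exactly when every piece is chordal with two terminals. All these tests take polynomial time. By induction, the binary recursion tree has at most $2n-2$ leaves for $n\ge2$.

*Membership.* For $Q\in\Sigma(\Delta)$ and a vector $w$ supported on a member of $\Delta$, let

$$\phi(\Delta,Q,w)=\inf\{r>0:\ Q-ww^T/r\in\Sigma(\Delta)\}\in[0,\infty].$$

The cone is closed and contains $ww^T$, so the inclusion holds for $r>0$ exactly when $r\ge\phi$. We describe a procedure that rejects $(\Delta,Q,w)$ if $Q\notin\Sigma(\Delta)$ and otherwise returns $\phi$. The initial call has $w=0$. Each call first rejects if $Q\not\succeq0$, and it rejects whenever one of its recursive calls does.

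(T1) Test condition (c) of Lemma 4.3. If there are no arcs, $Q$ is diagonal and the problem is trivial. Otherwise choose an arc $e$ such that $w$ is supported on a single node or on a support coming from $\Delta_e$. Subtracting $ww^T/r$ does not change $Q_{I_f},b_f,b'_f,\gamma_f$ for $f\ne e$. By Lemma 4.3 and its proof, it suffices to test the two signings obtained by keeping the other signs $\eta_f$ and setting $\eta_e=\pm1$. Each test reads $Q^\sigma-\tilde w\tilde w^T/r\succeq0$, with $\tilde w_i=\pm w_i$. Its threshold is $\tilde w^T(Q^\sigma)^\dagger\tilde w$ if $\tilde w$ is in the range of $Q^\sigma$, and $\infty$ otherwise. Return the larger threshold.

(T2) Let $Y=N\setminus Z$, and compute $\phi_2=\phi(\Delta[Z],Q_Z,w_Z)$. If $\phi_2=\infty$, check membership by calling $(\Delta[Y],Q/Z,0)$, and return $\infty$. Otherwise $w_Z$ lies in the range of $Q_Z$. Put

$$c=w_Z^TQ_Z^\dagger w_Z\le\phi_2,\qquad w'=w_Y-Q_{Y,Z}Q_Z^\dagger w_Z .$$

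The vector $w'$ equals $w_Y$ if $w_Z=0$, and is supported on the base otherwise. For $r>c$, the matrix $Q_Z-w_Zw_Z^T/r$ is PSD with the same range as $Q_Z$, and completing the square gives

$$(Q-ww^T/r)/Z=Q/Z-w'(w')^T/(r-c).$$

By Lemma 4.1(a), we return $\max\{\phi_2,\ c+\phi(\Delta[Y],Q/Z,w')\}$.

(T3) Say $w$ is supported in $N_1$, and let $e_v$ be the unit vector at $v$. Compute $\tau=1/\phi(\Delta[N_2],Q_{N_2},e_v)$, with $1/\infty=0$. This is the largest $t$ with $Q^2(Q_{vv}-t)\in\Sigma(\Delta[N_2])$. Hence $Q-ww^T/r\in\Sigma(\Delta)$ exactly when $Q^1(\tau)-ww^T/r\in\Sigma(\Delta[N_1])$, and likewise with $w=0$. Return $\phi(\Delta[N_1],Q^1(\tau),w)$.

Each of the $O(n)$ nodes of the derivation is visited once and costs $O(n^3)$ operations by Gaussian elimination. □
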